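# Second and higher order KKT-invexity in infinite programming, with and without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** For problems in a Banach space with compactly indexed constraints, de Oliveira, dos Santos, Osuna-Gómez and Rojas-Medar proved, under a Mangasarian–Fromovitz type qualification, that second order KKT-invexity holds exactly when all second order KKT solutions are global minimizers. Keeping their smoothness assumptions, we show that no qualification is needed if the constraint relations in the definition of invexity are imposed up to an arbitrarily small tolerance. Without the tolerance, the equivalence holds under a weak\* closedness condition. This condition is necessary if the equivalence is to hold for all objectives and to survive the addition of free variables and never active constraints. For $C^k$ data we extend the characterization with tolerance to order $k$. For polynomial semi-infinite problems of degree $\delta$, with $n$ variables and semialgebraic index sets in $\mathbb R^m$, the resulting hierarchy stops at order $\delta^{O(mn)}$. Under a local error bound, its last member consists exactly of the problems whose local minimizers are global. The exponent $mn$ is optimal up to a constant factor for $n\ge2$ and $\delta\ge5$.

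**Keywords** Infinite programming · KKT-invexity · Constraint qualifications · Higher order conditions

## 1 Introduction

We study the infinite program

$$
\begin{aligned}
&\text{minimize } && f(x)\\
&\text{subject to } && g_\alpha(x)\le 0,\quad \alpha\in A,\\
& && h_\beta(x)=0,\quad \beta\in B,
\end{aligned}\tag{IP}
$$

whose data are real functions on a real Banach space $X$ and whose index sets are compact Hausdorff spaces. Our question is when the Karush–Kuhn–Tucker (KKT) conditions of a given order guarantee global optimality.

Necessary conditions for such problems have a long history. Ben-Tal and Zowe [5] developed a general second order theory. Kawasaki [16] discovered the additional envelope-like term produced by infinitely many inequalities. Higher order conditions are treated, for instance, by Penot [21]. Mordukhovich and Nghia [18] and Bednarczuk et al. [4] studied first order qualifications for infinite programs, including closedness conditions of Farkas–Minkowski type.

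On the side of sufficiency, Hanson [12] introduced invex functions, and Craven and Glover [7] identified them as the functions whose stationary points are all global minimizers. Martin [17] found the corresponding class for finitely many constraints, and Ivanov [14] obtained its second order analogue. There are versions for multiobjective problems by Santos et al. [23], for non-regular problems by Hernández-Jiménez et al. [13], and, at first order, for infinite programs by de Oliveira and Rojas-Medar [19]. Ivanov [15] defined higher order invexity for a single extended-real function by means of Hadamard type derivatives.

The closest earlier result is Theorem 4 of de Oliveira et al. [20]. It states that (IP) is second order KKT-invex if and only if all its second order KKT solutions are optimal, provided that a condition CQ($d$) holds at all feasible points and in all critical directions. That condition requires the derivative of the equality constraints to map onto $C(B)$. It also requires a direction that strictly decreases every $g_\alpha$, active or not. Hence it already fails in the presence of a two-sided linear bound.

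We improve this theorem in three ways.

First, Theorem 2 determines the role of the qualification, under the smoothness assumptions of [20]. None is needed if the constraint relations in the definition of invexity are imposed up to an arbitrarily small tolerance. For the unchanged definition, CQ($d$) can be replaced by a weaker closedness condition (CC). This is the weakest possible among conditions on the constraints that persist when free variables and never active constraints are added.

Second, Theorem 3 gives the characterization with tolerance at every order $k$, for $C^k$ data and again without qualification. Already for $k=2$, and even under CQ($d$), it covers strictly more problems than second order KKT-invexity does.

Third, Theorems 4 and 5 show where this hierarchy ends for polynomial semi-infinite problems. Under a local error bound, all local minimizers are global if and only if the problem is invex of order $\delta^{O(mn)}$. The exponent is optimal up to a constant factor for $n\ge2$ and $\delta\ge5$.

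Several of our tools are classical. Approximate solutions in infinite linear duality go back to Duffin [9]. Closed cone hypotheses appear in the Farkas theorems of Craven and Koliha [8] and, in connection with invexity, in [7]. The derivation of multipliers from exact penalties is standard; see Burke [6].

Sect. 2 fixes the notation and proves a minimax statement. Sect. 3 sets up the necessary conditions that we use. In Sect. 4 we treat second order invexity (Sect. 4.1), invexity of arbitrary order (Sect. 4.2) and polynomial problems (Sect. 4.3).

## 2 Preliminaries

The sets $A$ and $B$ may be empty. Write $G(x)(\alpha)=g_\alpha(x)$ and $H(x)(\beta)=h_\beta(x)$. We work under one of the following hypotheses.

- (W) The functions $f,g_\alpha,h_\beta$ are twice Fréchet differentiable. For all $x,d,z\in X$, the quantities $g_\alpha(x)$, $g'_\alpha(x)d$ and $g''_\alpha(x)(d,z)$ are continuous in $\alpha$, and the corresponding quantities for $h_\beta$ are continuous in $\beta$.
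- (S$_k$) The maps $f:X\to\mathbb R$, $G:X\to C(A)$ and $H:X\to C(B)$ are of class $C^k$, where $k\ge1$.

Hypothesis (W) combines (H3) and (H5) of [20], and it follows from (S$_2$). Under (W), the symbols $G'(x)z$, $H'(x)z$ and $H''(x)(d,d)$ are understood index by index. The operators $G'(x):X\to C(A)$ and $H'(x):X\to C(B)$ are then bounded, by the uniform boundedness principle.

Let $F$ be the feasible set. "Optimal" always means globally optimal. Infeasibility is measured by

$$
r(z)=\max\Big\{0,\ \max_{\alpha\in A}g_\alpha(z),\ \|H(z)\|\Big\}.
$$

For $x\in F$ put $A(x)=\{\alpha:g_\alpha(x)=0\}$, let $R(x)$ be the range of $H'(x)$, and set

$$
D_0(x)=\{d: g'_\alpha(x)d\le0\ \ \forall\alpha\in A,\ H'(x)d=0\},\qquad D(x)=\{d\in D_0(x):f'(x)d\le0\}.
$$

Thus $D(x)$ is the cone of critical directions used in [20]. Let $\Lambda(x)$ be the set of pairs of Radon measures $(\mu,\nu)$ on $A$ and $B$ such that $\mu\ge0$, $\mu(A\setminus A(x))=0$ and

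$$
f'(x)z+\int_A g'_\alpha(x)z\,\mu(d\alpha)+\int_B h'_\beta(x)z\,\nu(d\beta)=0\qquad\forall z\in X. \tag{1}
$$

The Mangasarian–Fromovitz qualification (MFCQ) holds at $x$ if $R(x)=C(B)$ and some $\hat z$ satisfies $H'(x)\hat z=0$ and $g'_\alpha(x)\hat z<0$ on $A(x)$. Condition CQ($d$) of [20] requires $R(x)=C(B)$ and some $\hat z$ with

$$
g'_\alpha(x)\hat z+g''_\alpha(x)(d,d)<0\quad\forall\alpha\in A,\qquad H'(x)\hat z+H''(x)(d,d)=0 .
$$

Note that $0\in D(x)$ and that CQ($0$) implies MFCQ.

All the multiplier rules below have a common form.

**Definition 1** A *test* at $x\in F$ is a triple $T=(a,e,b)$ in which $a\in\mathbb R$, $b\in C(B)$, and $e:A\to[-\infty,\infty)$ is upper semicontinuous and equal to $-\infty$ outside $A(x)$. The point $x$ *passes* $T$ if some $(\mu,\nu)\in\Lambda(x)$ satisfies

$$
a+\int_A e\,d\mu+\int_B b\,d\nu\ge0. \tag{2}
$$

Otherwise $x$ *fails* $T$.

Under (W), each $d\in X$ defines a test

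$$
T_d=\big(f''(x)(d,d),\ e_d,\ H''(x)(d,d)\big),\qquad e_d(\alpha)=g''_\alpha(x)(d,d)\ \text{ for }\alpha\in A(x).
$$

A *second order KKT solution* is a point $x\in F$ that passes $T_d$ for every $d\in D(x)$. This is Definition 1 of [20] with the multiplier of $f$ normalized to one. The further relations $f'(x)d=0$ and $\int_A g'_\alpha(x)d\,\mu(d\alpha)=0$ listed there are automatic, since both numbers are nonpositive and their sum is zero by (1).

For a test $T=(a,e,b)$ and $\eta\in X$ put

$$
\rho_T(\eta)=\max\Big\{0,\ \max_{\alpha\in A}\big[g'_\alpha(x)\eta+e(\alpha)\big],\ \|H'(x)\eta+b\|\Big\}.
$$

The next statement is a minimax theorem of the type due to Fan [10]. We include a proof because $e$ may take the value $-\infty$.

**Proposition 1** *Assume (W) or (S$_1$), and let $T=(a,e,b)$ be a test at $x\in F$. If there is $c>0$ such that*

$$
a+f'(x)\eta+c\,\rho_T(\eta)\ge0\qquad\forall\eta\in X, \tag{3}
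$$

*then $x$ passes $T$.*

*Proof* Let $\Pi$ be the set of pairs $\pi=(\mu,\nu)$ with $\mu\ge0$ and $\|\mu\|+\|\nu\|\le c$. It is convex and weak\* compact. Define

$$
\Psi(\eta,\pi)=a+f'(x)\eta+\int_A(G'(x)\eta+e)\,d\mu+\int_B(H'(x)\eta+b)\,d\nu .
$$

We have $\int e\,d\mu=\inf\{\int\varphi\,d\mu:\varphi\in C(A),\ \varphi\ge e\}$ by [11, Corollary 7.13]. Hence $\Psi(\eta,\cdot)$ is weak\* upper semicontinuous on $\Pi$.

For each $\eta$, the left side of (3) equals $\Psi(\eta,\pi)$ for some $\pi\in\Pi$. Indeed, one can take zero, a point mass $c$ on $A$, or a point mass $\pm c$ on $B$. So the closed sets $\Pi_\eta=\{\pi\in\Pi:\Psi(\eta,\pi)\ge0\}$ are nonempty.

We claim that they have the finite intersection property. Given $\eta_1,\dots,\eta_l$, consider

$$
E=\{v\in\mathbb R^l:\ \text{some }\pi\in\Pi\text{ satisfies } v_i\le\Psi(\eta_i,\pi)\text{ for all }i\}.
$$

This set is nonempty and convex, and it is stable under decreasing coordinates. It is closed by compactness and upper semicontinuity. If $0\notin E$, separation yields $\theta_i\ge0$ with $\sum\theta_i=1$ and $\sum\theta_iv_i<0$ on $E$. Put $\eta=\sum\theta_i\eta_i$ and take $\pi\in\Pi_\eta$. For this pair $\int e\,d\mu$ is finite, so $v_i=\Psi(\eta_i,\pi)$ defines a point of $E$ with $\sum\theta_iv_i=\Psi(\eta,\pi)\ge0$. This contradiction shows that $0\in E$, which is the claim.

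Consequently some $\pi=(\mu,\nu)$ belongs to every $\Pi_\eta$. Taking $\eta=0$ gives (2), which forces $\mu(A\setminus A(x))=0$. The affine function $\Psi(\cdot,\pi)$ is nonnegative, so its linear part vanishes. This is (1). □

## 3 Necessary conditions of arbitrary order

In this section we assume (S$_k$) and replace critical directions by arcs.

**Definition 2** Let $x\in F$ and $1\le j\le k$. A *critical arc of order $j$* at $x$ is a polynomial map $\gamma:\mathbb R\to X$ such that $\gamma(0)=x$ and

$$
|f(\gamma(t))-f(x)|+r(\gamma(t))=O(t^j)\qquad\text{as }t\downarrow0 .
$$

The order is regarded as part of the data of the arc. Its test $T_\gamma=(a_\gamma,e_\gamma,b_\gamma)$ is given by

$$
a_\gamma=\lim_{t\downarrow0}\frac{f(\gamma(t))-f(x)}{t^j},\qquad
e_\gamma(\alpha)=\inf_{U,\tau}\ \sup_{\alpha'\in U,\ 0<t<\tau}\frac{g_{\alpha'}(\gamma(t))}{t^j},\qquad
b_\gamma=\lim_{t\downarrow0}\frac{H(\gamma(t))}{t^j},
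$$

where $U$ ranges over the open neighborhoods of $\alpha$ and $\tau>0$.

The two limits exist by Taylor's formula. The function $e_\gamma$ is upper semicontinuous by construction, and it is bounded above because $r(\gamma(t))=O(t^j)$. It equals $-\infty$ outside $A(x)$ because $G(\gamma(t))\to G(x)$ uniformly. Thus $T_\gamma$ is a test. Letting the index move with $t$ is the idea behind Kawasaki's envelope-like term [16].

**Definition 3** A point $x\in F$ is a *KKT$_k$ solution* if it passes $T_\gamma$ for every critical arc $\gamma$ at $x$ of order at most $k$.

**Remark 1** The constant arc has the test $T_0=(0,e_0,0)$, with $e_0=0$ on $A(x)$. Passing it means that $\Lambda(x)\ne\emptyset$. An arc of order one with $\gamma'(0)=d$ has $a_\gamma=f'(x)d$, $b_\gamma=H'(x)d$ and $e_\gamma\ge G'(x)d$ on $A(x)$. So the KKT$_1$ solutions are the ordinary KKT solutions.

Under (S$_2$), every KKT$_2$ solution $x$ is a second order KKT solution. Indeed, for $d\in D(x)$ we have $f'(x)d=0$, because $\Lambda(x)\neq\emptyset$. By Taylor's formula, $\gamma(t)=x+td$ is then critical of order two, with

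$$
2a_\gamma=f''(x)(d,d),\qquad 2e_\gamma\le e_d,\qquad 2b_\gamma=H''(x)(d,d).
$$

Passing $T_\gamma$ therefore implies passing $T_d$.

The usual exact penalty argument shows that these conditions are necessary.

**Theorem 1** *Assume (S$_k$). Let $x\in F$, and suppose that for some $c>0$*

$$
f(z)+c\,r(z)\ge f(x)-o(\|z-x\|^k)\qquad\text{as }z\to x .
$$

*Then $x$ is a KKT$_k$ solution.*

*Proof* Let $\gamma$ be critical of order $j\le k$. Fix $\eta\in X$, and put $z_t=\gamma(t)+t^j\eta$ and $\rho=\rho_{T_\gamma}(\eta)$. For $\Phi=f,G,H$ we have, in norm,

$$
\Phi(z_t)=\Phi(\gamma(t))+t^j\Phi'(x)\eta+o(t^j).
$$

Let $\varepsilon>0$. By the definition of $e_\gamma$, every $\alpha\in A$ has a neighborhood $U$ and a number $\tau>0$ such that

$$
t^{-j}g_{\alpha'}(\gamma(t))+g'_{\alpha'}(x)\eta\le\rho+\varepsilon\qquad(\alpha'\in U,\ 0<t<\tau).
$$

Finitely many such neighborhoods cover $A$. Hence $\limsup_{t\downarrow0}t^{-j}r(z_t)\le\rho$.

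Now insert $z_t$ in the hypothesis and divide by $t^j$. Since $\|z_t-x\|=O(t)$, we obtain $a_\gamma+f'(x)\eta+c\rho\ge0$. Proposition 1 applies. □

We call $x\in F$ a *calm local minimizer* if it is a local minimizer of $f+cr$ on $X$ for some $c>0$. Such a point is a local minimizer of (IP), and it is a KKT$_k$ solution by Theorem 1.

Conversely, since $f$ is locally Lipschitz, a local minimizer $x$ is calm whenever a *local error bound* $\operatorname{dist}(z,F)\le\kappa\,r(z)$ holds for $z$ near $x$; see [6]. By Robinson's theorem [22], MFCQ at $x$ implies such a bound.

## 4 Sufficient conditions

Given $x,y\in F$, a test $T=(a,e,b)$ at $x$ and a tolerance $\varepsilon\ge0$, consider the following system in the unknowns $(\eta,\omega)$:

$$
\begin{aligned}
f(y)-f(x)&\ge f'(x)\eta+\omega a,\\
\varepsilon&\ge g'_\alpha(x)\eta+\omega e(\alpha), &&\alpha\in A(x),\\
\varepsilon&\ge |h'_\beta(x)\eta+\omega b(\beta)|, &&\beta\in B .
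\end{aligned}\tag{4}
$$

Each notion of invexity below asks for solutions of (4). If $f(y)\ge f(x)$, then $(\eta,\omega)=(0,1)$ solves (4) for $T=T_0$ and $\varepsilon=0$. Thus only pairs with $f(y)<f(x)$ need attention.

**Proposition 2** *Assume (W) or (S$_1$). Let $x,y\in F$ with $f(y)<f(x)$, and let $T$ be a test at $x$.*

(a) *The point $x$ fails $T$ if and only if (4) has a solution in $X\times(0,\infty)$ for every $\varepsilon>0$.*

(b) *If $x$ fails $T$ and MFCQ holds at $x$, then (4) has a solution in $X\times(0,\infty)$ for $\varepsilon=0$.*

*Proof* Put $\theta=f(x)-f(y)>0$.

(a) Suppose that $x$ passes $T$ with $(\mu,\nu)$, and let $(\eta,\omega)$ solve (4) with $\omega>0$. By (1) and (2),

$$
\begin{aligned}
0&\le f'(x)\eta+\omega a+\int_A(G'(x)\eta+\omega e)\,d\mu+\int_B(H'(x)\eta+\omega b)\,d\nu\\
&\le-\theta+\varepsilon(\|\mu\|+\|\nu\|).
\end{aligned}
$$

This is impossible for small $\varepsilon$.

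Suppose instead that $x$ fails $T$, and let $\varepsilon>0$. Proposition 1 with $c=\theta/\varepsilon$ gives $\eta_0$ such that

$$
s:=-(a+f'(x)\eta_0)>c\rho_T(\eta_0)\ge0.
$$

Put $\omega=\theta/s$ and $\eta=\omega\eta_0$. Then $f'(x)\eta+\omega a=-\theta$ and $\omega\rho_T(\eta_0)<\varepsilon$, so (4) holds.

(b) Scale $\hat z$ so that $g'_\alpha(x)\hat z\le-1$ on the compact set $A(x)$. Let $(\eta,\omega)$ be a solution given by (a) for some $\varepsilon>0$. By the open mapping theorem there is $u$ with $H'(x)u=-(H'(x)\eta+\omega b)$ and $\|u\|\le\kappa\varepsilon$, where $\kappa$ depends only on $H'(x)$. Set

$$
\eta'=\eta+u+(1+\kappa\|G'(x)\|)\,\varepsilon\,\hat z .
$$

The pair $(\eta',\omega)$ satisfies the last two lines of (4) with zero tolerance. Moreover $f'(x)\eta'+\omega a\le-\theta+C\varepsilon$, with $C$ independent of $\varepsilon$. Once $C\varepsilon\le\theta/2$, the pair $(2\eta',2\omega)$ is the required solution. □

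### 4.1 Second order sufficient conditions

In this subsection only (W) is assumed.

**Definition 4** Problem (IP) is *second order KKT-invex* if for all $x,y\in F$ there is $d\in D(x)$ such that (4), with $T=T_d$ and $\varepsilon=0$, has a solution in $X\times\mathbb R_+$.

It is *second order KKT-invex with tolerance* if for all $x,y\in F$ there is $d\in D(x)$ such that (4), with $T=T_d$, has a solution in $X\times(0,\infty)$ for every $\varepsilon>0$.

The first notion is Definition 7 of [20].

For $x\in F$ and $d\in X$, let $N(x,d)$ be the convex cone of all $(p,s)\in X^*\times\mathbb R$ such that

$$
p=-G'(x)^*\mu-H'(x)^*\nu,\qquad s\ge-\int_A g''_\alpha(x)(d,d)\,\mu(d\alpha)-\int_B h''_\beta(x)(d,d)\,\nu(d\beta) \tag{5}
$$

for some Radon measures $\mu$ and $\nu$, with $\mu\ge0$ carried by $A(x)$. Thus $x$ passes $T_d$ exactly when $(f'(x),f''(x)(d,d))\in N(x,d)$. We write $\overline N(x,d)$ for the weak\* closure of this cone.

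**Definition 5** The constraints satisfy *condition* (CC) if, for all $x\in F$ and $d\in D_0(x)$,

$$
(p,s)\in\overline N(x,d)\ \text{ and }\ p(d)=0\quad\Longrightarrow\quad(p,s)\in N(x,d).
$$

This condition does not involve $f$. Let $K(x,d)$ be the set of $(\eta,\omega)\in X\times\mathbb R_+$ that satisfy the last two lines of (4) for $T=T_d$ and $\varepsilon=0$.

**Lemma 1** *A pair $(p,s)$ belongs to $\overline N(x,d)$ if and only if $p(\eta)+\omega s\ge0$ for all $(\eta,\omega)\in K(x,d)$.*

*Proof* Let $(p,s)$ satisfy (5), with slack $\sigma\ge0$ in the inequality. For any $(\eta,\omega)\in X\times\mathbb R$,

$$
p(\eta)+\omega s=\omega\sigma-\int_{A(x)}(G'(x)\eta+\omega e_d)\,d\mu-\int_B\big(H'(x)\eta+\omega H''(x)(d,d)\big)\,d\nu .
$$

This is nonnegative for all admissible $\sigma,\mu,\nu$ exactly when $(\eta,\omega)\in K(x,d)$. The bipolar theorem gives the result. □

Here is a verifiable criterion for (CC).

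**Proposition 3** *Assume (W), and let $x\in F$ with $R(x)$ closed. Suppose that $A(x)$ is the disjoint union of a finite set $A_0$ and a closed set $A_1$, and that some $\hat z$ satisfies*

$$
H'(x)\hat z=0,\qquad g'_\alpha(x)\hat z\le0\ \text{ on }A_0,\qquad g'_\alpha(x)\hat z<0\ \text{ on }A_1 .
$$

*Then $N(x,d)$ is weak\* closed for every $d\in X$.*

*Proof* The operator $(\eta,\omega)\mapsto H'(x)\eta+\omega H''(x)(d,d)$ has closed range, since its range is the sum of $R(x)$ and a space of dimension at most one. By the closed range theorem, its adjoint has a weak\* closed range $Y$.

Let $N_0$ be the part of $N(x,d)$ obtained from measures $\mu$ carried by $A_0$. It is the sum of $Y$ and a finitely generated cone. It is weak\* closed, because finitely generated cones are closed in the Hausdorff quotient of $X^*\times\mathbb R$ by $Y$.

For a measure $\mu\ge0$ on $A_1$ put $J\mu=-\big(G'(x)^*\mu,\int_{A_1}e_d\,d\mu\big)$. The map $J$ is weak\* continuous, and $N(x,d)$ consists of the sums $w+J\mu$ with $w\in N_0$.

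Let $(p_i,s_i)=w_i+J\mu_i$ be a weak\* convergent net. Scale $\hat z$ so that $g'_\alpha(x)\hat z\le-1$ on $A_1$. The first component of $w_i$ is nonnegative at $\hat z$, so $p_i(\hat z)\ge\|\mu_i\|$. Hence $(\mu_i)$ is eventually bounded, and a subnet converges weak\* to some $\mu\ge0$. Along this subnet $w_i$ converges to a point of $N_0$. Therefore the limit of $(p_i,s_i)$ lies in $N(x,d)$. □

**Remark 2** Taking $A_0=\emptyset$ shows that the qualification assumed in [20, Theorem 4] implies (CC). Taking $A_1=\emptyset$ and $\hat z=0$ shows that (CC) always holds when $A$ and $B$ are finite.

The criterion also covers Example 2 of [20], whose constraints on $C([0,1])^2$ are $y(\alpha)^2-2y(\alpha)\le0$ and $x(\beta)=\int_0^\beta y$. There $R=C([0,1])$, and $\hat z=\big(\int_0^{\cdot}(1-y),\,1-y\big)$ works at every feasible point. In contrast, CQ($0$) fails at the feasible point $(x(t),y(t))=(t,1)$, where every $g'_\alpha$ vanishes.

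A *trivial enlargement* of the constraints is obtained in two steps. We first regard them as constraints on $X\times Z$, for some Banach space $Z$. We then adjoin a compactly indexed family of inequality constraints whose functions satisfy (W) and are negative everywhere. The new feasible set is $F\times Z$, and no new constraint is ever active.

**Theorem 2** *Assume (W).*

(a) *Without any constraint qualification, every second order KKT solution is optimal if and only if (IP) is second order KKT-invex with tolerance.*

(b) *Under (CC), every second order KKT solution is optimal if and only if (IP) is second order KKT-invex.*

(c) *Condition (CC) holds if and only if the equivalence in (b) is true for every twice Fréchet differentiable objective on every trivial enlargement of the constraints.*

*Proof* (a) Every second order KKT solution is optimal exactly when, for all $x,y\in F$ with $f(y)<f(x)$, the point $x$ fails $T_d$ for some $d\in D(x)$. Apply Proposition 2(a).

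(b) Let (IP) be second order KKT-invex, let $x$ be a second order KKT solution, and let $y\in F$. Take $d,\eta,\omega$ from Definition 4. Since $x$ passes $T_d$, Lemma 1 gives

$$
f(y)-f(x)\ge f'(x)\eta+\omega f''(x)(d,d)\ge0 .
$$

So $x$ is optimal.

Conversely, suppose that all second order KKT solutions are optimal, and let $x,y\in F$ with $f(y)<f(x)$. There is $d\in D(x)$ such that $(p,s)=(f'(x),f''(x)(d,d))\notin N(x,d)$. We claim that $p(\eta)+\omega s<0$ for some $(\eta,\omega)\in K(x,d)$. If $p(d)<0$, take $(d,0)$. If $p(d)=0$, then $(p,s)\notin\overline N(x,d)$ by (CC), and Lemma 1 supplies the pair. A large positive multiple of this pair solves (4) with $\varepsilon=0$.

(c) Consider a trivial enlargement. Its cone $D_0$ at $(x,z)$ is contained in $D_0(x)\times Z$. Its cone $N$ in a direction $(d,\zeta)$ is $\{((p,0),s):(p,s)\in N(x,d)\}$. Hence the enlargement inherits (CC), and (b) gives one implication.

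Suppose now that (CC) fails. Choose $\bar x\in F$, $d\in D_0(\bar x)$ and

$$
(p,s)\in\overline N(\bar x,d)\setminus N(\bar x,d),\qquad p(d)=0 .
$$

If $d\ne0$, choose $\ell\in X^*$ with $\ell(d)=1$. If $d=0$, then $N(\bar x,0)$ is the product of a cone in $X^*$ with $\mathbb R_+$, so we may take $s=0$, and we put $\ell=0$. In both cases $s\,\ell(d)^2=s$.

Let $Z$ be the Banach space of pairs $(Q,\tau)$, where $Q$ is a bounded trilinear form on $X$ and $\tau\in\mathbb R$. Write $v=x-\bar x$. Adjoin the constraints

$$
\sin u(v)-2\le0,\qquad u\in U=\{u\in X^*:\|u\|\le1,\ u(d)\le0\}.
$$

With the weak\* topology on $U$, this is a trivial enlargement. Take the objective

$$
\tilde f(x,Q,\tau)=p(v)+\frac s2\,\ell(v)^2+Q(v,v,v)+\tau^3 .
$$

At a point with multipliers, the partial derivatives of $\tilde f$ in $Q$ and $\tau$ vanish. This forces $v=0$ and $\tau=0$. So consider a point $w=(\bar x,Q,0)$. The first and second derivatives of $\tilde f$ at $w$ in a direction $(d',Q',\tau')$ are $p(d')$ and $s\,\ell(d')^2$.

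For such a direction to be critical, the adjoined constraints require $u(d')\le0$ for all $u\in U$. By the bipolar theorem this means $d'=\theta d$ with $\theta\ge0$. Conversely, all directions of this form are critical.

The point $w$ fails the test in the direction $(d,0,0)$, because $(p,s)\notin N(\bar x,d)$. Thus the enlarged problem has no second order KKT solution, and in particular no non-optimal one.

If the enlarged problem were second order KKT-invex, we could apply Definition 4 to $w$ and $(\bar x,Q,-1)$. This would give $\theta\ge0$, $\omega\ge0$ and $\eta\in X$ with

$$
(\eta,\omega\theta^2)\in K(\bar x,d),\qquad p(\eta)+\omega\theta^2s\le-1 .
$$

Since $(p,s)\in\overline N(\bar x,d)$, this contradicts Lemma 1. The equivalence therefore fails for $\tilde f$. □

The tolerance in (a) cannot simply be dropped, even for a solvable problem in one variable with a global error bound.

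**Example 1** On $X=\mathbb R$, consider

$$
\text{minimize } (x^2-1)^2\quad\text{subject to}\quad -x(x-\alpha)^2\le0,\quad\alpha\in[0,1].
$$

Here $F=[0,\infty)$, and the constraint with $\alpha=1$ gives $\operatorname{dist}(x,F)\le r(x)$ for all $x$. At $x>0$ any active constraint has zero derivative. So the only positive KKT solution is the optimal solution $x=1$.

At $x=0$ we have $f'=0$, $f''=-4$, $g'_\alpha=-\alpha^2$ and $g''_\alpha=4\alpha$. Every multiplier is concentrated at $\alpha=0$, so the origin fails $T_d$ for $d=1\in D(0)$. Hence all second order KKT solutions are optimal.

However, for $x=0$, $y=1$ and $\varepsilon=0$, system (4) reads

$$
4\omega d^2\ge1,\qquad 4\alpha\,\omega d^2\le\alpha^2\eta\quad\forall\alpha\in[0,1].
$$

Dividing by $\alpha$ and letting $\alpha\downarrow0$ shows that it is inconsistent for every $d$. The problem is not second order KKT-invex.

### 4.2 Higher order sufficient conditions

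**Definition 6** Assume (S$_k$). Problem (IP) is *KKT$_k$-invex* if for all $x,y\in F$ there is a critical arc $\gamma$ at $x$, of order at most $k$, such that (4) with $T=T_\gamma$ has a solution in $X\times(0,\infty)$ for every $\varepsilon>0$. It is *exactly KKT$_k$-invex* if the arc can always be chosen so that such a solution exists for $\varepsilon=0$.

For smooth data, these classes increase with $k$.

**Theorem 3** *Assume (S$_k$). Without any constraint qualification, (IP) is KKT$_k$-invex if and only if every KKT$_k$ solution is optimal. If MFCQ holds at every non-optimal feasible point, both properties are equivalent to exact KKT$_k$-invexity.*

*Proof* Let (IP) be KKT$_k$-invex, and let $x\in F$ be non-optimal. Choose $y\in F$ with $f(y)<f(x)$, and take $\gamma$ from Definition 6. By Proposition 2(a), $x$ fails $T_\gamma$. So $x$ is not a KKT$_k$ solution.

Conversely, suppose that every KKT$_k$ solution is optimal, and let $x,y\in F$. If $f(y)\ge f(x)$, use the constant arc. Otherwise $x$ fails $T_\gamma$ for some critical arc of order at most $k$. Proposition 2(a) gives solutions of (4) for all $\varepsilon>0$. Under MFCQ, Proposition 2(b) gives one for $\varepsilon=0$. Finally, exact KKT$_k$-invexity implies KKT$_k$-invexity by definition. □

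The first half of the proof of Theorem 2(b) did not use (CC). Together with Remark 1 and Theorem 3, it shows that under (S$_2$) every second order KKT-invex problem is KKT$_2$-invex. The inclusion is strict, even under the qualification of [20].

**Example 2** On $X=\mathbb R^2$, consider

$$
\text{minimize } 4x_2-5x_1^2+2x_1^4\quad\text{subject to}\quad 2\alpha x_1-\alpha^2-x_2\le0,\quad\alpha\in[-1,1].
$$

Condition CQ($d$) always holds, with $\hat z=(0,1)$. At a boundary point of $F$, the only active index is the point $\alpha\in[-1,1]$ nearest to $x_1$. Equation (1) requires mass $4$ at this index and $8x_1^3-10x_1+8\alpha=0$. So the KKT solutions are the origin, where $f=0$, and $(\pm\frac12,\frac14)$, where $f=-\frac18$. Since $f$ is coercive on $F$, the latter two are optimal.

We have $D(0)=\{0\}$, so the origin is a non-optimal second order KKT solution. Hence the problem is not second order KKT-invex.

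On the other hand, $\gamma(t)=(t,0)$ is critical of order two at the origin, with $a_\gamma=-5$. Since $2\alpha t-\alpha^2\le t^2$, with equality at $\alpha=t$, we have $e_\gamma(0)=1$. The left side of (2) is therefore $-5+4<0$, and the origin is not a KKT$_2$ solution. By Theorem 3, the problem is exactly KKT$_2$-invex.

### 4.3 Polynomial problems

By Theorems 1 and 3, every calm local minimizer of a KKT$_k$-invex problem is optimal. We now prove the converse for polynomial data, with a bound on $k$.

Let $n,m\ge1$ and $\delta\ge2$ be integers. We say that a semialgebraic set has *degree at most $\delta$* if it is defined by a Boolean combination of sign conditions on polynomials of degree at most $\delta$.

**Definition 7** Problem (IP) is *polynomial of type* $(n,m,\delta)$ if the following hold.

(i) $X=\mathbb R^n$, and $f$ is a polynomial of degree at most $\delta$.

(ii) Each of $A$ and $B$ is a formal disjoint union of finitely many compact semialgebraic subsets of $\mathbb R^m$ of degree at most $\delta$.

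(iii) On each of these pieces, the constraint function is a polynomial of degree at most $\delta$ jointly in $x$ and the index.

Such a problem satisfies (S$_k$) for every $k$. We use two results from real algebraic geometry. Their implied constants are absolute, and neither bound depends on the number of polynomials.

- (F1) If $S'\subset\mathbb R^l\times\mathbb R^m$ is semialgebraic of degree at most $\delta$, then $\{w:(w,\alpha)\in S'\ \forall\alpha\in\mathbb R^m\}$ is semialgebraic of degree at most $\delta^{O(m)}$. See Basu, Pollack and Roy [2, Theorem 14.16].
- (F2) If $S\subset\mathbb R^l$ is semialgebraic of degree at most $\Delta$ and $w\in\overline S$, there is a continuous semialgebraic path $\varphi:[0,t_0)\to\mathbb R^l$ with $\varphi(0)=w$ and $\varphi((0,t_0))\subset S$, whose image has a Zariski closure of degree at most $O(\Delta)^{4l+3}$. See Basu and Roy [3, Theorem 4 of the arXiv version].

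**Lemma 2** *There is an absolute constant $C$ with the following property. Let (IP) be polynomial of type $(n,m,\delta)$, and suppose that $x\in F$ is not a calm local minimizer. Then there is a critical arc $\gamma$ at $x$, of order at most $\delta^{Cmn}$, with*

$$
a_\gamma=-1,\qquad e_\gamma\le0,\qquad b_\gamma=0 .
$$

*Proof* Consider

$$
S=\{(z,u,s)\in\mathbb R^{n+2}:\ u=f(x)-f(z),\ u>0,\ s>0,\ r(z)\le su\}.
$$

The last inequality can be written with one block of $m$ universally quantified variables. By (F1), $S$ has degree at most $\delta^{O(m)}$.

Since $x$ is not a calm local minimizer, there are $z_i\to x$ with $f(z_i)+i\,r(z_i)<f(x)$. The points $(z_i,f(x)-f(z_i),1/i)$ lie in $S$, so $(x,0,0)\in\overline S$. By (F2), some semialgebraic path starts at $(x,0,0)$, enters $S$, and has a complex Zariski closure $V$ with

$$
\deg V\le\big(\delta^{O(m)}\big)^{4n+11}\le\delta^{Cmn}.
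$$

Along the path, $u$ is continuous and semialgebraic, zero at the start and positive afterwards. It is therefore strictly increasing near the start, and we use it as the parameter. By Puiseux's theorem, the other coordinates $z(u)$ and $s(u)$ are convergent real power series in $u^{1/j}$ for some integer $j\ge1$. Take the least such $j$, and put

$$
\xi(t)=\big(z(t^j),\,t^j,\,s(t^j)\big)\qquad\text{for small }t\ge0 .
$$

The map $\xi$ extends holomorphically to a disc about zero. By the identity theorem, the image of the disc lies in an irreducible component $V_0$ of $V$. This component is a curve on which $u$ is not constant.

By the minimality of $j$, we have $\xi(\zeta t)\not\equiv\xi(t)$ for each $j$-th root of unity $\zeta\ne1$. So, for small $t\ne0$, the $j$ points $\xi(\zeta t)$ with $\zeta^j=1$ are distinct. They all lie in the intersection of $V_0$ with the hyperplane $u=t^j$. Bézout's inequality gives $j\le\deg V_0\le\delta^{Cmn}$.

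Let $\gamma$ be the Taylor polynomial of degree $j$ of the $z$-component of $\xi$. The functions $f$ and $r$ are locally Lipschitz, and $s(t^j)=O(t)$. Hence, as $t\downarrow0$,

$$
f(\gamma(t))=f(x)-t^j+O(t^{j+1}),\qquad r(\gamma(t))=O(t^{j+1}).
$$

Thus $\gamma$ is critical of order $j$, and its test has the stated properties. □

**Theorem 4** *Let (IP) be polynomial of type $(n,m,\delta)$, and let $k\ge\delta^{Cmn}$, with $C$ as in Lemma 2. Then the KKT$_k$ solutions are exactly the calm local minimizers. Moreover, without any constraint qualification, the following are equivalent:*

(i) *(IP) is KKT$_j$-invex for some $j\ge1$;*

(ii) *(IP) is exactly KKT$_k$-invex;*

(iii) *every calm local minimizer is optimal.*

*If a local error bound holds at each local minimizer, these properties hold if and only if every local minimizer is optimal.*

*Proof* Calm local minimizers are KKT$_k$ solutions by Theorem 1. Any other feasible point fails the test provided by Lemma 2, since the left side of (2) is then at most $-1$.

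Clearly (ii) implies (i), and (i) implies (iii) by Theorems 1 and 3.

Assume (iii), and let $x,y\in F$ with $f(y)<f(x)$. Then $x$ is not a calm local minimizer. For the arc of Lemma 2, the pair $\eta=0$, $\omega=f(x)-f(y)$ solves (4) with $\varepsilon=0$. This proves (ii).

The last assertion follows because the error bound makes every local minimizer calm. □

The product $mn$ in the exponent is unavoidable. Our construction adapts the chains of powers used in lower bounds for Łojasiewicz exponents (see [1, Example 1]). We place one chain in the index variables and compose it along the decision variables.

**Theorem 5** *Let $n\ge2$, $m\ge1$ and $q\ge1$ be integers. There is a polynomial problem of type $(n,m,2q+1)$ such that*

(i) *CQ($d$) holds at every feasible point, for every $d$;*

(ii) *optimal solutions exist, and every local minimizer is optimal;*

(iii) *the problem is not KKT$_k$-invex for any $k<(2q^m+1)^{n-1}$.*

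*Consequently, for $n\ge2$ and $\delta\ge5$, the least order $k$ for which the conclusions of Theorem 4 hold for all problems of type $(n,m,\delta)$ is $\delta^{\Theta(mn)}$.*

*Proof* Put $\sigma=2q^m+1$. For $s\in\mathbb R$ and $\alpha\in[0,1]^m$, define

$$
P(s,\alpha)=(\alpha_1-s)^2+\sum_{i=2}^m(\alpha_i-\alpha_{i-1}^q)^2+\alpha_m^{2q},\qquad
\chi(s)=\min_{\alpha\in[0,1]^m}sP(s,\alpha).
$$

The function $\chi$ is continuous and $\chi(0)=0$. The choice $\alpha_i=s^{q^{i-1}}$ shows that

$$
\chi(s)\le s^\sigma\qquad(0\le s\le1). \tag{6}
$$

We claim that $\chi$ is strictly increasing and unbounded above. For $s\le0$ we have $\chi(s)=-|s|\max_\alpha P(s,\alpha)$, and this maximum is positive and nondecreasing in $|s|$. For $s>0$ we have $\chi(s)=s\psi(s)$, where $\psi(s)=\min_\alpha P(s,\alpha)>0$. It therefore suffices to show that $\psi$ is nondecreasing on $[0,\infty)$.

If $V$ is continuous and nondecreasing on $[0,1]$, then

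$$
V^\sharp(v)=\min_{w\in[0,1]}\big[(w-v)^2+V(w)\big]
$$

is continuous and nondecreasing on $[0,\infty)$. Indeed, let $0\le v'<v$, and let $w$ be a minimizer for $v$. Then $w'=\max\{w-v+v',0\}$ satisfies $w'\le w$ and $|w'-v'|\le|w-v|$. Now set $V_m(w)=w^{2q}$ and $V_{i-1}(w)=V_i^\sharp(w^q)$ for $i=m,\dots,2$. Then $\psi=V_1^\sharp$, which proves the claim.

Consider the problem

$$
\begin{aligned}
&\text{minimize } && (x_n-1)^2\\
&\text{subject to } && x_{i+1}-x_iP(x_i,\alpha)\le0,\qquad \alpha\in[0,1]^m,\quad i=1,\dots,n-1 .
\end{aligned}
$$

It has type $(n,m,2q+1)$, and its feasible set is given by $x_{i+1}\le\chi(x_i)$ for $1\le i<n$.

(i) The derivatives of the $i$-th family of constraints in a direction $\hat z$ have the form $\hat z_{i+1}-c_i(\alpha)\hat z_i$, with $c_i$ bounded. Their second derivatives in a fixed direction $d$ are bounded as well. Taking $\hat z_1=0$ and then $\hat z_2,\dots,\hat z_n$ successively negative enough gives CQ($d$).

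(ii) Since $\chi(s)\to\infty$ as $s\to\infty$, there are feasible points with $x_n=1$, and they are optimal. At a feasible point with $x_n>1$, lowering $x_n$ slightly preserves feasibility and decreases $f$. At a feasible point with $x_n<1$, put

$$
x_1(\tau)=x_1+\tau,\qquad x_{i+1}(\tau)=x_{i+1}+\chi(x_i(\tau))-\chi(x_i).
$$

This is a continuous feasible path along which $x_n(\tau)$ increases strictly. So every local minimizer has $x_n=1$.

(iii) Let $z\in[-1,1]^n$, and write $v^+=\max\{v,0\}$. From $z_{i+1}\le\chi(z_i)+r(z)$, (6) and the sign of $\chi$, we get

$$
z_{i+1}^+\le(z_i^+)^\sigma+r(z).
$$

For $v,w\in[0,1]$ we have $v^\sigma\le w^\sigma+\sigma(v-w)^+$. Induction therefore yields

$$
z_i^+\le|z_1|^{\sigma^{i-1}}+C_i\,r(z),\qquad\text{where } C_1=0,\quad C_{i+1}=\sigma C_i+1 .
$$

Since $f(z)-f(0)\ge-2z_n^+$, it follows that

$$
f(z)+2C_n\,r(z)\ge f(0)-2|z_1|^{\sigma^{n-1}} .
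$$

By Theorem 1, the origin is a KKT$_k$ solution for all $k<\sigma^{n-1}$. It is not optimal, so Theorem 3 gives (iii).

Finally, for $\delta\ge5$ take $q=\lfloor(\delta-1)/2\rfloor\ge\delta^{1/3}$. Then $\sigma^{n-1}>q^{m(n-1)}\ge\delta^{mn/6}$. Theorem 4 supplies the upper bound. □

**Remark 3** Theorem 4 does not extend to polynomials on arbitrary Banach spaces. On $X=C([0,1])$, with no constraints, let

$$
f(x)=\int_0^1\big(t\,x(t)^2-x(t)^3\big)\,dt .
$$

The stationary points are $x=0$ and $x(t)=2t/3$. The second derivative at the latter is negative in every nonzero direction. Also $f((\varepsilon-t)^+)=-\varepsilon^4/6$ for $0<\varepsilon\le1$. So $f$ has no local minimizer, and property (iii) of Theorem 4 holds vacuously.

However, along a polynomial arc $\gamma(\tau)=\tau^id+O(\tau^{i+1})$ with $d\ne0$, we have

$$
f(\gamma(\tau))=\tau^{2i}\int_0^1t\,d(t)^2\,dt+O(\tau^{2i+1})>0
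$$

for small $\tau>0$. Hence the origin is a non-optimal KKT$_k$ solution for every $k$, and the problem is not KKT$_k$-invex for any $k$.
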